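# A short proof of selection consistency in quantile varying coefficient models with longitudinal data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the theorem of Tang, Wang and Zhu (2013) that the spline-based adaptive group LASSO for quantile varying coefficient models selects the true model and attains the optimal nonparametric rate. As in that theorem, the number of covariates is fixed and the number of measurements per subject is bounded. The smoothness and tuning conditions are unchanged. We state the design and error conditions in conditional form, and show that the theorem fails if its design conditions are read marginally. Both conclusions follow by convexity from one two-sided quadratic bound on the loss, so the discontinuous quantile score is never analyzed. The proof covers every group $L_\gamma$ penalty with $1\le\gamma\le\infty$, and is self-contained apart from three textbook properties of B-splines.

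## 1. Introduction

Varying coefficient models (Hastie and Tibshirani, 1993) let the effect of each covariate change smoothly with time, which makes them well suited to longitudinal studies (Huang et al., 2002). Their quantile versions were studied with splines by Kim (2007) for independent data and by Wang et al. (2009) for longitudinal data.

Consider $n$ independent subjects, of which the $i$th is measured at times $t_{i1},\ldots,t_{iJ_i}\in[0,1]$. For a fixed $\tau\in(0,1)$, the model is

$$y_{ij}=x_{ij}'\beta(t_{ij})+\epsilon_{ij},\qquad i=1,\ldots,n,\quad j=1,\ldots,J_i. \tag{1}$$

Here $x_{ij}\in\mathbb R^{p+1}$ has first entry 1, $\beta=(\beta_0,\ldots,\beta_p)'$ is unknown, and $\epsilon_{ij}$ has conditional $\tau$th quantile zero. Dependence within a subject is arbitrary.

Tang et al. (2013) showed that an adaptive group LASSO applied to the spline coefficients removes the irrelevant covariates from (1) and estimates the remaining functions at the optimal rate. Related results were obtained by Noh et al. (2012) for a Euclidean group penalty, and by Honda et al. (2019) for ultra-high dimensional covariates. The proof of Tang et al. rests on two separate uniform approximations. The rate uses an expansion of the loss, adapted from Lemmas 3.2 and 3.3 of He and Shi (1994). Sparsity uses a bound on the discontinuous score, adapted from Lemmas 8.4 and 8.5 of Wei and He (2006). Neither adaptation is written out, and the proofs of the initial estimator's rate and of a random eigenvalue bound are also omitted.

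A shorter route to rates is known. Following van de Geer (2008), Belloni and Chernozhukov (2011) and Kato (2011) combined convexity with symmetrization and contraction. Kato's paper, which treats the group LASSO with series approximation, is the closest to our rate argument, but it does not study selection. For selection in linear quantile models, Wu and Liu (2009) and Ciuperca (2016) compared the objective with and without the irrelevant coefficients. Such a comparison needs a bound on the change in loss that is proportional to the size of those coefficients, however small they are. In fixed dimension, Hejný et al. (2025) control small increments through a stochastic Lipschitz differentiability condition.

In this paper, we observe that no second stochastic estimate is needed. After rescaling, the loss is a convex function $G$ satisfying

$$c_1\|u\|^2-O_p(1)\le G(u)\le C_1\|u\|^2+O_p(1)$$

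on a ball whose radius tends to infinity. The lower bound gives the rates of both the initial and the penalized estimator. The two bounds together make $G$ Lipschitz near the estimator, with a constant that is $O_p(1)$ although the dimension grows. The slope of the penalty on an irrelevant group tends to infinity, so that group must vanish.

The ingredients are classical. Localization by convexity is as in Pollard (1991). Bounded convex functions are locally Lipschitz (Roberts and Varberg, 1974), and a penalty steeper than the Lipschitz constant is exact (Clarke, 1983). Our Lemma 2 is the usual symmetrization and contraction argument (Ledoux and Talagrand, 1991), with a quadratic offset as in Liang et al. (2015). We prove all of these in the forms needed. Our contribution is to use them to deduce sparsity, under the original tuning condition, from the estimate that already gives the rate.

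Section 2 recalls the estimator, Section 3 states the assumptions and the theorem, and Section 4 discusses the scope of the argument. The complete proof is in the Appendix.

## 2. The penalized method

### 2.1. Estimation

Let $\pi(t)=(B_1(t),\ldots,B_q(t))'$ be the normalized B-spline basis of order $m+1$ on $[0,1]$ with $k_n$ internal knots, so that $q=k_n+m+1$. The knots are quasi-uniform: the ratio of the largest spacing to the smallest is bounded. Put $\Pi_{ij}=x_{ij}\otimes\pi(t_{ij})$. For $\theta=(\theta_0',\ldots,\theta_p')'$ with $\theta_k\in\mathbb R^q$, define

$$\ell(\theta)=\sum_{i,j}\rho_\tau(y_{ij}-\Pi_{ij}'\theta)+\lambda_n\sum_{k=1}^p\omega_k\|\theta_k\|_\gamma,\qquad \omega_k=\|\tilde\theta_k\|_\gamma^{-\delta}, \tag{2}$$

where $\rho_\tau(e)=e\{\tau-I(e<0)\}$ and the initial estimator $\tilde\theta$ minimizes the first sum alone. If $\tilde\theta_k=0$, we take $\omega_k=\infty$ and $\infty\cdot0=0$.

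The estimator of Tang et al. (2013) is $\hat\beta_k(t)=\pi(t)'\hat\theta_k$, where $\hat\theta$ minimizes (2). Minimizers need not be unique, and any measurable choice is allowed.

### 2.2. Properties of the basis

We write $\|\cdot\|$ for the Euclidean norm, and $c,C$ for positive constants that do not depend on $n$ and may change between occurrences. The symbol $\sim$ means that a ratio is bounded away from zero and infinity. For $r=d+\nu$ with $d$ an integer and $0<\nu\le1$, the class $H_r$ consists of the functions on $[0,1]$ whose $d$th derivative is Hölder continuous with exponent $\nu$.

We use the following facts.

**S1** $B_l\ge0$, $\sum_lB_l\equiv1$ and $\int_0^1B_l(t)\,dt\le C/q$.

**S2** $c\|v\|^2/q\le\int_0^1\{\pi(t)'v\}^2dt\le C\|v\|^2/q$ for all $v\in\mathbb R^q$.

**S3** For each $f\in H_r$ with $r\le m+1$, there is $v\in\mathbb R^q$ with $\sup_t|\pi(t)'v-f(t)|\le Cq^{-r}$.

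See DeVore and Lorentz (1993, Chapter 5) for S1 and S2, and Schumaker (1981, Corollary 6.21) for S3.

## 3. Large-sample properties

Let $N=\sum_iJ_i$. The number $p$ and the functions $\beta_k$ are fixed, with $\beta_k\not\equiv0$ for $1\le k\le s$ and $\beta_k\equiv0$ for $k>s$. We number the assumptions as in Tang et al. (2013). Their A6, on the within-subject covariance of the scores, is not needed.

**A1** $\beta_0,\ldots,\beta_s\in H_r$, where $3/2<r\le m+1$.

**A2** Each $t_{ij}$ has a density that lies between constants $b_1>0$ and $b_2<\infty$ on $[0,1]$.

**A3** $1\le J_i\le J$ for a constant $J$.

**A4** There are constants $K,c_0>0$ such that, for large $n$ and almost every $t$,

$$\lambda_{\min}\Big[N^{-1}\sum_{i,j}E\{x_{ij}x_{ij}'I(\|x_{ij}\|\le K)\mid t_{ij}=t\}\Big]\ge c_0. \tag{3}$$

In addition, either $\max_{i,j}\|x_{ij}\|=O_p(1)$, or there is a constant $C_0$ such that, for large $n$ and almost every $t$,

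$$N^{-1}\sum_{i,j}E(\|x_{ij}\|^2\mid t_{ij}=t)\le C_0. \tag{4}$$

**A5** The subjects are independent. Given $(x_{ij},t_{ij})$, the error $\epsilon_{ij}$ has distribution function $F_{ij}$ with $F_{ij}(0)=\tau$. Its density is at most $\bar f$ everywhere and at least $\underline f$ on $[-\eta,\eta]$, for positive constants $\bar f,\underline f,\eta$.

**A7** $n^{-1/2}k_n^{1/2}\lambda_n\to0$ and $k_n^{-3/2}\lambda_n\to\infty$.

**Theorem 1.** *Suppose that A1–A5 and A7 hold, $k_n\sim n^{1/(2r+1)}$, $\delta\ge1$ and $1\le\gamma\le\infty$. Then*

*(a) with probability approaching 1, $\hat\beta_k\equiv0$ for $k=s+1,\ldots,p$ and $\hat\beta_k\not\equiv0$ for $k=1,\ldots,s$;*

*(b) $N^{-1}\sum_{i,j}\{\hat\beta_k(t_{ij})-\beta_k(t_{ij})\}^2=O_p(n^{-2r/(2r+1)})$ for $k=0,\ldots,s$.*

The cases $\gamma=1,2$ give Theorem 1 of Tang et al. (2013), who also anticipated the extension to other $\gamma$. The bound $r\le m+1$ is implicit in their spline approximation, and we read the error density conditionally, as in Wang et al. (2009). The next two remarks explain the form of A4.

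**Remark 1.** The original A4 asks that the covariates be bounded in probability and that the eigenvalues of $N^{-1}\sum_{i,j}x_{ij}x_{ij}'$ be bounded away from zero and infinity. If A2 concerns only the marginal law of $t_{ij}$, this does not suffice for any estimator. Take $p=1$, $J_i=1$, $\tau=1/2$, uniform times, $x=(1,t)'$ and independent standard normal errors. The coefficient vectors $(1+t,0)'$ and $(1,1)'$ then produce the same data. Part (a) for the first contradicts part (b) for the second. A condition that excludes collinearity at a given time, such as (3), is therefore unavoidable.

**Remark 2.** In Wang et al. (2009), the bounds in A2 are imposed on the density of $t_{ij}$ *given* $x_{ij}$. With that reading, the original A4 implies ours. Here boundedness in probability means $\max_{i,j}\|x_{ij}\|=O_p(1)$; the original proof uses uniformity in $i,j$ to bound the approximation error. Choose $K$ and $c$ such that, with probability at least $1/2$ for large $n$, all $\|x_{ij}\|\le K$ and the smallest eigenvalue of $N^{-1}\sum x_{ij}x_{ij}'$ is at least $c$. Then

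$$\lambda_{\min}\Big[N^{-1}\sum_{i,j}E\{x_{ij}x_{ij}'I(\|x_{ij}\|\le K)\}\Big]\ge c/2 .$$

Bayes' formula gives $E\{h(x_{ij})\mid t_{ij}=t\}\ge(b_1/b_2)Eh(x_{ij})$ for $h\ge0$, and (3) follows. Our A4 also holds under the other customary condition, that the covariates are bounded and $E(x_{ij}x_{ij}'\mid t_{ij})$ is uniformly positive definite. Through (4), it allows unbounded covariates as well.

## 4. Discussion

We derived the rate of the initial estimator, the rate of the penalized estimator and selection consistency from one bound on the values of the loss. The argument uses no covering numbers, exponential inequalities or optimality equations. In particular, observations with zero residual need no special treatment, and the error density need not be continuous.

Assumptions A2 and A4 serve only to establish Lemma 1. The theorem therefore also holds for a nonrandom design with bounded covariates, provided the eigenvalues of $(q/n)\sum_{i,j}\Pi_{ij}\Pi_{ij}'$ are bounded away from zero and infinity. Lemma 1 is then immediate, because $\sum_{i,j}\pi(t_{ij})\pi(t_{ij})'$ is a principal submatrix of $\sum_{i,j}\Pi_{ij}\Pi_{ij}'$. Like the original theorem, ours concerns exact minimizers with deterministic tuning sequences and fixed $p$.

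## Appendix

**We may assume (4).** Suppose instead that $\max_{i,j}\|x_{ij}\|=O_p(1)$. Fix $K'\ge K$, replace each $x_{ij}$ of norm greater than $K'$ by $(1,0,\ldots,0)'$, and recompute $y_{ij}$ from (1). The new data satisfy (3) and (4). They also satisfy A5, since the new conditional error laws are mixtures of the old ones. For large $K'$ the two data sets coincide with probability arbitrarily close to 1, uniformly in large $n$. It thus suffices to prove the theorem for the new data.

**Notation.** The assumptions of Theorem 1 are in force, and $n$ is large. Put $a_n=qn^{-1/2}$. Since $n\le N\le Jn$ and $n\sim q^{2r+1}$, we have $N\sim n$ and $q^{1/2}a_n\sim q^{1-r}\to0$.

Let $\theta_k^0$ be the vector that S3 gives for $\beta_k$ when $k\le s$, and let $\theta_k^0=0$ when $k>s$. Put $R_{ij}=\Pi_{ij}'\theta^0-x_{ij}'\beta(t_{ij})$. By S1, $\|\pi(t)\|\le1$, so

$$\|\Pi_{ij}\|\le\|x_{ij}\|,\qquad |R_{ij}|\le Cq^{-r}\|x_{ij}\|. \tag{5}$$

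We write $\theta=\theta^0+a_nu$ with $u=(u_0',\ldots,u_p')'$, and let $\tilde u,\hat u$ correspond to $\tilde\theta,\hat\theta$. The rescaled loss is the convex function

$$G(u)=q^{-1}\sum_{i,j}\{\rho_\tau(\epsilon_{ij}-R_{ij}-a_n\Pi_{ij}'u)-\rho_\tau(\epsilon_{ij}-R_{ij})\},\qquad G(0)=0 .$$

**Lemma 1.** *(i) We have $\sum_{i,j}E\|x_{ij}\|^2\le Cn$ and, for all $u$,*

$$c\,\frac nq\|u\|^2\le\sum_{i,j}E\{(\Pi_{ij}'u)^2I(\|x_{ij}\|\le K)\}\le\sum_{i,j}E(\Pi_{ij}'u)^2\le C\,\frac nq\|u\|^2 .$$

*(ii) $\sup_{\|v\|=1}\sum_{i,j}\{\pi(t_{ij})'v\}^2=O_p(n/q)$.*

**Proof.** (i) The first claim follows from A2 and (4). Let $\phi(t)=(\pi(t)'u_0,\ldots,\pi(t)'u_p)'$, so that $\Pi_{ij}'u=x_{ij}'\phi(t_{ij})$. Condition each term on $t_{ij}$. By A2, (3) and (4), both sums lie between $b_1c_0N\int\|\phi\|^2$ and $b_2C_0N\int\|\phi\|^2$. Now apply S2.

(ii) By S1 and Jensen's inequality, $\{\pi(t)'v\}^2\le\sum_lB_l(t)v_l^2$. Hence the supremum is at most $\|T\|_\infty$, where $T=\sum_{i,j}\pi(t_{ij})$. By A2 and S1, $\|ET\|_\infty\le Cn/q$. As $T$ is a sum of $n$ independent vectors of norm at most $J$, we have $E\|T-ET\|^2\le J^2n$. Finally, $n^{1/2}=o(n/q)$. $\square$

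**Lemma 2.** *Let $(h_i,z_i)$ be finitely many independent pairs, each consisting of a random function and a square integrable random vector. Suppose that $h_i(0)=0$ and $|h_i(u)-h_i(v)|\le|z_i'(u-v)|$ for all $u,v$. Then, for $\mu>0$,*

$$E\sup_u\Big[\Big|\sum_i\{h_i(u)-Eh_i(u)\}\Big|-\mu\|u\|^2\Big]\le\frac2\mu\sum_iE\|z_i\|^2 .$$

**Proof.** The functional $\Phi(f)=\sup_u\{f(u)-\mu\|u\|^2\}$ is convex, and it is nonnegative when $f(0)=0$. Let $(h_i^*)$ be an independent copy of $(h_i)$, and let $\sigma_i$ be independent uniform signs, independent of everything else. Jensen's inequality, the symmetry of $h_i-h_i^*$ and the convexity of $\Phi$ give

$$E\Phi\Big(\sum_i(h_i-Eh_i)\Big)\le E\Phi\Big(\sum_i\sigma_i(h_i-h_i^*)\Big)\le E\Phi\Big(2\sum_i\sigma_ih_i\Big). \tag{6}$$

For any function $A$,

$$\begin{aligned}\sup(A+2h_i)+\sup(A-2h_i)&\le\sup_{u,v}\{A(u)+A(v)+2|z_i'(u-v)|\}\\&=\sup_u\{A(u)+2z_i'u\}+\sup_v\{A(v)-2z_i'v\},\end{aligned}$$

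where symmetry in $u$ and $v$ lets us drop the absolute value. Average over $\sigma_i$ with everything else fixed, taking $A$ to be the sum of the other terms and $-\mu\|u\|^2$. This shows that replacing $h_i(u)$ by $z_i'u$ does not decrease the right side of (6). After doing so for each $i$ in turn, we obtain the upper bound

$$E\sup_u\Big\{2\sum_i\sigma_iz_i'u-\mu\|u\|^2\Big\}=\frac1\mu E\Big\|\sum_i\sigma_iz_i\Big\|^2=\frac1\mu\sum_iE\|z_i\|^2 .$$

The same bound holds for the functions $-h_i$, and $\Phi(|f|)\le\Phi(f)+\Phi(-f)$ when $f(0)=0$. $\square$

**Lemma 3.** *There are constants $c_1,C_1>0$, numbers $L_n\to\infty$ and a nonnegative random variable $W=O_p(1)$ such that*

$$c_1\|u\|^2-W\le G(u)\le C_1\|u\|^2+W\qquad\text{for all }\|u\|\le L_n. \tag{7}$$

**Proof.** For real $\Delta$, let

$$D_{ij}(\Delta)=E\{\rho_\tau(\epsilon_{ij}-\Delta)-\rho_\tau(\epsilon_{ij})\mid x_{ij},t_{ij}\}=\int_0^\Delta\{F_{ij}(e)-\tau\}\,de .$$

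By A5, $0\le D_{ij}(\Delta)\le\bar f\Delta^2/2$ for all $\Delta$, and $D_{ij}(\Delta)\ge\underline f\Delta^2/2$ for $|\Delta|\le\eta$.

Take $L_n=\eta/(2Ka_n)$, fix $\|u\|\le L_n$, and put $\Delta_{ij}=a_n\Pi_{ij}'u$. If $\|x_{ij}\|\le K$, then $|R_{ij}+\Delta_{ij}|\le CKq^{-r}+\eta/2\le\eta$ by (5). Since $\Delta^2/2-R^2\le(R+\Delta)^2\le2\Delta^2+2R^2$, every observation satisfies

$$\tfrac14\underline f\,\Delta_{ij}^2I(\|x_{ij}\|\le K)-\bar fR_{ij}^2\le D_{ij}(R_{ij}+\Delta_{ij})-D_{ij}(R_{ij})\le\bar f\Delta_{ij}^2+\bar fR_{ij}^2 .$$

Take expectations, sum, and divide by $q$. We have $a_n^2/q=q/n$ and $q^{-1}\sum_{i,j}ER_{ij}^2\le Cnq^{-2r-1}\le C$. Thus Lemma 1(i) gives, for some $c_1>0$,

$$2c_1\|u\|^2-C\le EG(u)\le C\|u\|^2+C. \tag{8}$$

Next write $G=G_1+\cdots+G_J$, where $G_j$ collects the terms with second index $j$. The terms of $G_j$ come from different subjects, so they are independent. As $\rho_\tau$ is 1-Lipschitz, Lemma 2 applies to $G_j$ with $z_i=q^{-1}a_n\Pi_{ij}=n^{-1/2}\Pi_{ij}$ and $\mu=c_1/J$. Let $W_0\ge0$ be the sum of the $J$ resulting suprema. Then

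$$|G(u)-EG(u)|\le c_1\|u\|^2+W_0\quad\text{for all }u,\qquad EW_0\le\frac{2J}{c_1n}\sum_{i,j}E\|x_{ij}\|^2\le C .$$

Together with (8), this gives (7) with $W=W_0+C$. $\square$

The last lemma is deterministic. Put

$$M=1+(1+W)/c_1,\qquad \Gamma=4C_1M+2W .$$

**Lemma 4.** *Suppose that (7) holds and $2M\le L_n$. Let $P$ be a convex function with values in $(-\infty,\infty]$ such that $P(0)=0$ and $P(u)\ge-\|u\|$ for all $u$. Then every minimizer $\bar u$ of $G+P$ satisfies*

*(i) $\|\bar u\|<M$;*

*(ii) $P(\bar u)\le P(\bar u-v)+\Gamma\|v\|$ whenever $\|v\|\le M$.*

**Proof.** (i) On the sphere $\|u\|=M$,

$$G(u)+P(u)\ge c_1M^2-W-M\ge M(c_1M-W-1)=c_1M>0 .$$

The set $\{G+P\le0\}$ is convex, contains $0$ and $\bar u$, and misses this sphere. Hence $\|\bar u\|<M$.

(ii) Let $v\neq0$ and $u^*=\bar u-Mv/\|v\|$. Then $\|u^*\|\le2M$, and $\bar u-v$ lies on the segment from $\bar u$ to $u^*$. Minimality, convexity and (7) give, in that order,

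$$P(\bar u)-P(\bar u-v)\le G(\bar u-v)-G(\bar u)\le\frac{\|v\|}M\{G(u^*)-G(\bar u)\}\le\frac{\|v\|}M(4C_1M^2+2W).$$

The right side is at most $\Gamma\|v\|$, because $M\ge1$. $\square$

**Proof of Theorem 1.** For nonzero $v\in\mathbb R^q$, the ratio $\|v\|_\gamma/\|v\|$ lies between $1$ and $q^{1/\gamma-1/2}$. As $|1/\gamma-1/2|\le1/2$, for $v,w\in\mathbb R^q$ with $w\ne0$ we have

$$\|v\|_\gamma\le q^{1/2}\|v\|,\qquad\frac{\|v\|_\gamma}{\|w\|_\gamma}\ge q^{-1/2}\frac{\|v\|}{\|w\|}. \tag{9}$$

By Lemma 3, $M$ and $\Gamma$ are $O_p(1)$, so $2M\le L_n$ with probability approaching 1. On this event, Lemma 4(i) with $P=0$ gives $\|\tilde u\|<M$. Consequently,

$$\max_k\|\tilde\theta_k-\theta_k^0\|_\gamma\le q^{1/2}a_nM=o_p(1).$$

For $1\le k\le s$, S1 and S3 give

$$\|\theta_k^0\|_\gamma\ge\|\theta_k^0\|_\infty\ge\sup_t|\pi(t)'\theta_k^0|\to\sup_t|\beta_k(t)|>0 .$$

For $k>s$ we have $\theta_k^0=0$. Therefore the event

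$$2M\le L_n,\qquad\omega_k\le C\ \ (1\le k\le s),\qquad\|\tilde\theta_k\|_\gamma\le1\ \ (k>s) \tag{10}$$

has probability approaching 1. We work on this event.

*Part (b).* We have $\{\ell(\theta^0+a_nu)-\ell(\theta^0)\}/q=G(u)+P(u)$, where

$$P(u)=\frac{\lambda_n}q\sum_{k=1}^p\omega_k\big(\|\theta_k^0+a_nu_k\|_\gamma-\|\theta_k^0\|_\gamma\big).$$

This function is convex and vanishes at $0$, and its terms with $k>s$ are nonnegative. By the triangle inequality, (9), (10) and the first half of A7,

$$P(u)\ge-C\lambda_n(q/n)^{1/2}\|u\|\ge-\|u\| .$$

Lemma 4(i) now gives $\|\hat u\|<M$. By S3 and Lemma 1(ii),

$$\frac1N\sum_{i,j}\{\hat\beta_k(t_{ij})-\beta_k(t_{ij})\}^2\le\frac{2a_n^2}N\sum_{i,j}\{\pi(t_{ij})'\hat u_k\}^2+Cq^{-2r}=O_p\Big(\frac qn+q^{-2r}\Big).$$

Both $q/n$ and $q^{-2r}$ have order $n^{-2r/(2r+1)}$, which proves (b).

*Part (a).* Since $\sup_t|\hat\beta_k(t)-\beta_k(t)|\le a_nM+Cq^{-r}=o_p(1)$, the relevant covariates are retained with probability approaching 1.

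Suppose that $\hat\theta_k\neq0$ for some $k>s$. Then $\hat u_k\ne0$. Also $\tilde u_k\ne0$, since otherwise $\ell(\hat\theta)=\infty$. By (10) and $\delta\ge1$, we have $\omega_k\ge(a_n\|\tilde u_k\|_\gamma)^{-1}$. Apply Lemma 4(ii) with $v$ equal to $\hat u_k$ in the $k$th block and zero elsewhere. Together with (9), it yields

$$\Gamma\|\hat u_k\|\ \ge\ \frac{\lambda_n}q\,\omega_ka_n\|\hat u_k\|_\gamma\ \ge\ \frac{\lambda_n}q\,\frac{\|\hat u_k\|_\gamma}{\|\tilde u_k\|_\gamma}\ \ge\ \frac{\lambda_n}{q^{3/2}}\,\frac{\|\hat u_k\|}M .$$

Thus $q^{-3/2}\lambda_n\le\Gamma M$. The left side tends to infinity by the second half of A7, while the right side is $O_p(1)$. Hence the probability that $\hat\theta_k\ne0$ for some $k>s$ tends to zero. $\square$
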